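\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\mpay}{\mathit{mp}}
\newcommand{\lv}{\mathit{lv}}
\newcommand{\hv}{\mathit{hv}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\nop}{\mathsf{skip}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Bounding the Variance of Mean Payoff\\ after Every History Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Br\'azdil, Chatterjee, Forejt and Ku\v{c}era showed that bounds on the expected mean payoff and on the global, local or hybrid variance in a finite Markov decision process (MDP) can be decided in polynomial space, and met with at most three memory elements. They measure the variance once, in the initial state. We ask whether their results extend to \emph{persistent} stability, where the variance conditioned on the observed history must respect the bound after every history.

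For global and hybrid variance they do not. For every fixed rational bound $v>0$, the existence of a persistently stable strategy is undecidable. This holds for strategies with arbitrary memory and randomization, with no constraint on the expected mean payoff, and for MDPs with two reward values and a single state that offers a choice. The problem is also undecidable for finite-memory strategies, and there is an MDP that has persistently stable strategies but no computable one. As a special case, it is undecidable whether the conditional probability of reaching a target can be kept outside the interval $(1/3,2/3)$.

Finally, we identify three decidable cases. For local variance with no constraint on the mean, the problem is in NP. For $v=0$ it is in polynomial time. In MDPs where every strategy almost surely reaches a sink, it is decidable up to any positive error in the bounds.
\end{abstract}

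\section{Introduction}

A Markov decision process (MDP) describes a system driven jointly by a controller and by chance. The controller picks an action, the action earns a reward, and the next state is drawn at random. A \emph{strategy} tells the controller how to act, possibly using the past and tossing coins. The usual measure of its long-run performance is the expected \emph{mean payoff}, the limiting average reward per step.

An expectation does not say how much the outcome fluctuates. Br\'azdil, Chatterjee, Forejt and Ku\v{c}era~\cite{BCFK} therefore studied it together with three measures of stability. The \emph{global} variance is the variance of the mean payoff. The \emph{local} variance compares the rewards on a run with the mean payoff of that run, and the \emph{hybrid} variance compares them with the expected mean payoff. For each measure, they showed how to decide whether some strategy has expectation at most $u$ and variance at most $v$. They also showed that two or three memory elements suffice, and that the case $v=0$ is solvable in polynomial time.

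These guarantees are given before the system starts, and they may expire after one step. Suppose that a provider promises its users a throughput of small variance. The promise can be kept on average while the users who happen to be routed to one particular server face a much larger variance, and know it. The optimal strategy in the first example of~\cite{BCFK} behaves in this way (see Example~\ref{ex:one}). Zero variance has no such defect, because it is preserved by conditioning. This suggests the following question: \emph{given $v$, is there a strategy under which the variance, conditioned on the history observed so far, never exceeds $v$?} We call such a strategy \emph{$v$-stable}.

\smallskip\noindent\textbf{The Results.}
\begin{enumerate}
\item \emph{(Global and hybrid variance).} For every fixed rational $v>0$, the existence of a $v$-stable strategy is undecidable, both for arbitrary and for finite-memory strategies. The MDPs used have two reward values and one state with a choice, and every strategy almost surely reaches a sink. When finite memory suffices, its size has no computable bound. In one of the MDPs, $v$-stable strategies exist but none is computable (Theorem~\ref{thm:main}).
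\item \emph{(Local variance).} If the mean is unconstrained, pure memoryless strategies suffice and the problem is in NP (Theorem~\ref{thm:local}). Persistence thus separates local variance from the other two measures.
\item \emph{(Zero variance and approximation).} The case $v=0$ stays in polynomial time. For MDPs in which every strategy almost surely reaches a sink, the approximate problem is decidable (Theorem~\ref{thm:pos}). The slack in the variance bound is needed: if that bound must hold exactly, the best expected mean payoff admits no nontrivial computable approximation (Corollary~\ref{cor:approx}).
\end{enumerate}

The main obstacle is that, in our MDPs, the constraint sees one number per history, the probability of reaching a target. A chance move only averages the numbers of its successors, so there is no evident way to copy a counter into a side branch and test it there. We use the variance bound to enforce an \emph{order} instead. A branch of the MDP produces terms $A_0,A_1,\dots$, powers of a small number whose exponents are picked by the controller. The bound makes the tails of $A_0-A_1+A_2-\cdots$ alternate in sign, and this forces the terms to decrease. A single equation near the initial state then compares three such series term by term, one for a program and one for each of its two counters.

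Table~\ref{tab} compares the two settings.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & In the initial state~\cite{BCFK} & After every history, $v>0$, mean unconstrained & After every history, $v=0$\\
\hline\hline
Global & PSPACE, 2-memory & undecidable, noncomputable strategies (Theorem~\ref{thm:main}) & PTIME (Theorem~\ref{thm:pos})\\
\hline
Local & NP, 3-memory & NP, pure memoryless (Theorem~\ref{thm:local}) & PTIME (Theorem~\ref{thm:pos})\\
\hline
Hybrid & NP, 2-memory & undecidable, noncomputable strategies (Theorem~\ref{thm:main}) & PTIME (Theorem~\ref{thm:pos})\\
\hline
\end{tabular}
\caption{Strategy existence and the strategies needed.}\label{tab}
\end{table}

\noindent\textbf{Related Work.}
Mean--variance problems in MDPs have been studied for long-run rewards~\cite{FKL,BCFK,XM} and for accumulated rewards~\cite{MT,PSB}. These works evaluate the variance once. It is well known that the resulting criterion is not time-consistent; see, e.g.,~\cite{BC}. Gan and Mandal~\cite{GM} constrain the onward cost of subprocesses of an MDP, and study history-dependent policies that are approximately feasible and approximately optimal. We are not aware of earlier decidability results or lower bounds for a bound on the variance of the mean payoff imposed after every history.

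The closest lower bounds concern strategy synthesis for the logic PCTL, which is undecidable~\cite{BBFK}, even for its global window fragment~\cite{BBGR}. Those reductions use formulae that constrain the probabilities of several events. Corollary~\ref{cor:pctl} shows that a fixed invariant on the probability of one reachability event is enough.

We borrow several ideas. Counters are stored as exponents of probabilities in~\cite{BBFK,CFKSW}. Boker and Hefetz~\cite{BH} give increments and decrements different discount factors, so that the accumulated discount records a counter. Checking a computation by two simple devices that read the same word goes back to Hartmanis~\cite{Hart}. In those two works the common word is supplied by the model, whereas here it has to be enforced. Our approximation uses the standard idea of keeping continuation values as memory~\cite{APS}.

\section{Preliminaries}

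We write $\Sigma^0_1$ and $\Pi^0_1$ for the recursively enumerable sets and their complements. Hardness refers to many-one reductions.

\smallskip\noindent\textbf{Markov decision processes.}
An MDP $G=(S,A,\mathit{Act},\delta)$ has finite sets of states and actions, a nonempty set $\mathit{Act}(s)$ of actions for each state $s$, and a rational distribution $\delta(a)$ on $S$ for each action $a$. Each action belongs to one state. We also fix an initial state $s_0$ and rewards $r:A\to\mathbb{Q}$. As in~\cite{BCFK}, smaller payoffs are preferred. A \emph{run} is an infinite path $s_0a_0s_1a_1\dots$, and a \emph{history} is a finite prefix of a run that ends in a state.

\smallskip\noindent\textbf{Strategies.}
A strategy $\sigma$ maps each finite path to a distribution on the actions of its last state. It is \emph{computable} if these probabilities can be computed from the path to any precision. A \emph{$\sigma$-history} is a history of positive probability under $\sigma$. We write $\E^\sigma_h$ for expectation in the process that starts in the last state of $h$ and follows $\sigma$ as if $h$ had been played.

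A \emph{$k$-memory} strategy is given by $k$ memory elements, an initial distribution on them, a next-move function and a memory update function. Both functions may randomize, as in~\cite{BCFK}. We identify it with the strategy that returns the conditional distribution of the next action given the path. It has \emph{deterministic updates} if the initial element and the updates involve no randomness. It is \emph{pure} if, moreover, the moves involve none.

\smallskip\noindent\textbf{Global, local, and hybrid variance.}
For a run with actions $a_0,a_1,\dots$ and a real number $x$, put
\[
\mpay=\limsup_{n\to\infty}\frac1n\sum_{i<n}r(a_i),\qquad
\lv=\limsup_{n\to\infty}\frac1n\sum_{i<n}(r(a_i)-\mpay)^2,\qquad
\hv_x=\limsup_{n\to\infty}\frac1n\sum_{i<n}(r(a_i)-x)^2 .
\]
None of these depends on a finite prefix of the run. Given $\sigma$, let $x(h)=\E^\sigma_h[\mpay]$. The global, local and hybrid variance \emph{after $h$} are, respectively,
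\[
\E^\sigma_h[(\mpay-x(h))^2],\qquad \E^\sigma_h[\lv],\qquad \E^\sigma_h[\hv_{x(h)}].
\]
For $h=s_0$ these are the quantities of~\cite{BCFK}. A strategy $\sigma$ is \emph{$v$-stable} for one of the three variances if that variance is at most $v$ after every $\sigma$-history. Note that we condition on the observed states and actions, and not on the hidden memory of the controller.

\smallskip\noindent\textbf{Absorbing and simple MDPs.}
A \emph{sink} is a state whose only action is a self-loop. An MDP is \emph{absorbing} if, from every state, every strategy reaches a sink almost surely. In an absorbing MDP, almost surely $\mpay$ is the reward of the sink reached, $\lv=0$, and $\hv_x=(\mpay-x)^2$. Hence global and hybrid variance coincide. When we speak of stability in absorbing MDPs, we mean these two.

Let $\gamma\in(0,1)$ be rational. An absorbing MDP is \emph{$\gamma$-simple} if
\begin{itemize}
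\item all rewards are $\pm1$, and there are exactly two sinks, one with each reward;
\item only one state, called $b$, has more than one action;
\item $b$ has two actions, both leading directly to the sinks, with expected sink rewards $\gamma$ and $-\gamma$.
\end{itemize}
In a $\gamma$-simple MDP, \emph{stable} means $(1-\gamma^2)$-stable.

\begin{lemma}\label{lem:simple}
In a $\gamma$-simple MDP, $\sigma$ is stable iff $|x(h)|\ge\gamma$ for every $\sigma$-history $h$. A stable strategy $\sigma$ randomizes after no $\sigma$-history. If it is a $k$-memory strategy, then it agrees on all $\sigma$-histories with a pure $2^k$-memory strategy.
\end{lemma}
\begin{proof}
Since $\mpay^2=1$ almost surely, the variance after $h$ is $1-x(h)^2$. A proper mixture of the two actions of $b$ gives $|x(h)|<\gamma$. For the last claim, note that no choice is made before $b$ is reached. So the set of memory elements that have positive probability after $h$ can be maintained by the subset construction. In $b$, all elements of this set must pick the same action with probability one, so the set determines the action.
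\end{proof}

\noindent\textbf{Counter machines.}
A \emph{machine} has finitely many control states, an initial one $q_0$, and transitions $(q,o_1,o_2,q')$. Here $o_i\in O=\{\inc,\dec,\zero,\nop\}$ is applied to counter $i$, and both counters start at $0$. The operation $\dec$ requires a positive counter, and $\zero$ requires the counter to be $0$. The effects are $\Delta(\inc)=1$, $\Delta(\dec)=-1$ and $\Delta(\zero)=\Delta(\nop)=0$. Machines may be nondeterministic. A \emph{computation} is an infinite legal sequence of transitions from $q_0$. It is \emph{bounded} if the counters stay bounded. We use three standard facts.
\begin{itemize}
\item[(M1)] The existence of a computation is $\Pi^0_1$-hard.
\item[(M2)] The existence of a bounded computation is $\Sigma^0_1$-hard.
\item[(M3)] Some machine has a computation but no computable one.
\end{itemize}
All three follow from Minsky's simulation of Turing machines~\cite{Minsky}. For (M1), block when the Turing machine halts. For (M2), let it count its steps, and idle when it halts. For (M3), take an infinite decidable binary tree with no computable infinite branch (Kleene's tree; see~\cite{JS}). The machine guesses bits one at a time, and blocks when the guessed word leaves the tree.

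\smallskip\noindent\textbf{The studied problems.}
\begin{itemize}
\item \emph{Strategy existence.} A rational point $(u,v)$ is \emph{achievable} if some $v$-stable strategy has $x(s_0)\le u$. Decide whether a given point is achievable. Taking $u=\max_a r(a)$ leaves the mean unconstrained.
\item \emph{Approximation.} Given also a rational $\varepsilon>0$, answer ``yes'' if $(u-\varepsilon,v-\varepsilon)$ is achievable, and ``no'' if $(u,v)$ is not.
\end{itemize}

\section{Global and hybrid variance}

We first show that a strategy that is optimal in the sense of~\cite{BCFK} need not keep its variance bound.

\begin{example}\label{ex:one}
In the MDP of~\cite[Example~1]{BCFK}, a fair coin leads either to a sink with reward $4$ or to a state $s$. In $s$, the controller may loop with reward $5$ or move to a sink with reward $0$. Let $q$ be the probability of looping forever once $s$ is reached. The initial mean is $2+\frac52q$ and the initial variance is $4+\frac52q-\frac{25}{4}q^2$. The latter is at most $2$ iff $q\ge\frac45$, and $q=\frac45$ gives the Pareto point $(4,2)$.

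On arrival in $s$, however, the variance is $25q(1-q)$, which equals $4$ for $q=\frac45$. A $2$-stable strategy also needs $25q(1-q)\le2$. The best mean is then $(13+\sqrt{17})/4\approx4.28$, attained by deciding on the first visit to $s$.
\end{example}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:main}
For every rational $v>0$ there are rationals $R>0$ and $\gamma\in(0,1)$ with the following properties. Consider the $\gamma$-simple MDPs with all rewards multiplied by $R$, and either global or hybrid variance.
\begin{enumerate}
\item The existence of a $v$-stable strategy is $\Pi^0_1$-complete.
\item The existence of a finite-memory $v$-stable strategy is $\Sigma^0_1$-complete. When one exists, no computable function of the MDP bounds the memory needed.
\item One of these MDPs has a $v$-stable strategy but no computable one.
\end{enumerate}
For $v=2/9$, the same holds with $\gamma=1/3$ and with rewards $0,1$ in place of $-R,R$.
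\end{theorem}

The proof passes through an intermediate model. A \emph{subtractive grammar} has finitely many variables, a start variable $X_0$, and finitely many rules
\[
X\to c-d_1Y_1-\dots-d_kY_k .
\]
Here $0\le k\le3$, the variables $Y_i$ are pairwise distinct, the constant $c\in[0,1]$ is rational, and the \emph{coefficients} $d_i$ are positive rationals. A variable may have several rules, or none.

A \emph{derivation} is a finite or infinite tree in which each node carries a rule and a \emph{nonnegative} real value. The root carries a rule for $X_0$. A node with the rule above has $k$ children, which carry rules for $Y_1,\dots,Y_k$. If their values are $y_1,\dots,y_k$, the value of the node is $c-\sum_id_iy_i$. In particular, all values lie in $[0,1]$. A derivation is \emph{regular} if it has finitely many distinct subtrees.

The first proposition contains the main idea: the nonnegativity of values is enough to simulate a machine.

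\begin{proposition}\label{prop:machine}
Given a machine with at most $m$ transitions, where $m\ge4$, and a rational $\lambda\in(0,\frac14]$, one can construct a subtractive grammar with at most $m$ rules per variable and all coefficients at most $\lambda$, such that:
\begin{enumerate}
\item In every derivation, the rules along a designated branch spell out a computation. If a counter reaches $n$ in it, then a designated variable $U$ takes at least $n$ distinct values in the derivation.
\item If the machine has a computation, the grammar has a derivation. If it has a bounded computation, the grammar has a regular derivation.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Lambda=\lambda^{16}$ and fix a bijection $e:\{1,2\}\times\{0,1\}\times O\to\{1,\dots,16\}$. Thus an exponent of $\lambda$, taken modulo $16$, names a counter, a parity and an operation. The grammar has four groups of rules.

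The \emph{delay} rules are
\[
U\to0,\qquad U\to1-\lambda^{15}T,\qquad T\to\lambda-\lambda U .
\]
The value $y$ of a $U$-node is either $0$ or satisfies $1-y=\Lambda(1-y')$, where $y'$ is the value of its grandchild. Hence $1-y=\Lambda^j$, where $j\in\{0,1,\dots,\infty\}$ counts the uses of the second rule in the subtree and $\Lambda^\infty=0$. Each finite $j$ is realized by a finite subtree with nonnegative values.

The \emph{counter} rules, for $i\in\{1,2\}$ and $\pi\in\{0,1\}$, are
\begin{align*}
C_{i,\pi}&\to\lambda^{e(i,\pi,\inc)}(1-U)-\Lambda\,C_{i,1-\pi}, &
C_{i,\pi}&\to\lambda^{e(i,\pi,\nop)}(1-U)-\Lambda^2C_{i,1-\pi},\\
C_{i,\pi}&\to\lambda^{e(i,\pi,\dec)}\Lambda(1-U)-\Lambda^3C_{i,1-\pi}, &
C_{i,\pi}&\to\lambda^{e(i,\pi,\zero)}-\Lambda^2C_{i,1-\pi},
\end{align*}
where $d(1-U)$ abbreviates $d-dU$.

The \emph{program} rules, for each transition $(q,o_1,o_2,q')$ and each $\pi\in\{0,1\}$, are
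\[
P_{q,\pi}\to\lambda^{e(1,\pi,o_1)}+\lambda^{e(2,\pi,o_2)}-\Lambda^2P_{q',1-\pi}.
\]

The \emph{initial} rules are
\[
X_0\to0-\lambda Z,\qquad Z\to\lambda-\lambda W-\lambda^2C_{1,0}-\lambda^2C_{2,0},\qquad W\to1-\lambda P_{q_0,0}.
\]
The bounds on the constants, the coefficients and the number of rules are immediate.

\smallskip\noindent\emph{Item 1.}
Fix a derivation. It has one infinite branch of program rules and, for each $i$, one infinite branch of rules for counter $i$. Let $p$, $c_1$ and $c_2$ be the values of the first nodes of these branches. The $Z$-node has value $\lambda^2(p-c_1-c_2)$, and the root has $-\lambda$ times that value. Both are nonnegative, so
\begin{equation}\label{eq:root}
p=c_1+c_2 .
\end{equation}
The program branch spells out a path of transitions from $q_0$. Let $\bar o_{i,k}$ be the operation that its $k$-th transition applies to counter $i$, for $k=0,1,\dots$. Unfolding the rules gives
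\begin{equation}\label{eq:prog}
p=\sum_{k\ge0}(-1)^k(B_{1,k}+B_{2,k}),\qquad B_{i,k}=\lambda^{e(i,\,k\bmod2,\,\bar o_{i,k})}\Lambda^{2k}.
\end{equation}

Now consider the branch of counter $i$; we omit the index $i$ for the moment. Let $o_k$ and $y_k$ be the operation and the value of its $k$-th node. Then
\begin{equation}\label{eq:step}
y_k=\lambda^{e(i,\,k\bmod2,\,o_k)}\Lambda^{j_k}-\Lambda^{2-\Delta(o_k)}y_{k+1}
\end{equation}
for some $j_k\in\{0,1,\dots,\infty\}$, where
\begin{equation}\label{eq:tests}
j_k\ge1\ \text{ if }o_k=\dec,\qquad j_k=0\ \text{ if }o_k=\zero .
\end{equation}
Put
\[
n_k=\sum_{l<k}\Delta(o_l),\qquad Y_k=\Lambda^{2k-n_k}y_k,\qquad A_k=\lambda^{e(i,\,k\bmod2,\,o_k)}\Lambda^{2k-n_k+j_k}.
\]
Equation~\eqref{eq:step} becomes $A_k=Y_k+Y_{k+1}$. Since $n_k\le k$, both $Y_k$ and $A_k$ are at most $\Lambda^k$. Hence $c_i=Y_0=\sum_k(-1)^kA_k$.

We claim that the sequence $(A_k)$ is nonincreasing. As all $Y_k$ are nonnegative,
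\[
A_{k+1}=Y_{k+1}+Y_{k+2}\le A_k+A_{k+2}.
\]
Each $A_k$ is zero or a power of $\lambda$. Two consecutive nonzero terms differ, because their exponents name different parities. Suppose that $A_{k+1}>A_k$. Then $A_k\le\lambda A_{k+1}$, and so $A_{k+2}\ge(1-\lambda)A_{k+1}>\lambda A_{k+1}$. Thus $A_{k+2}$ is a power of $\lambda$ that is at least $A_{k+1}$ and differs from it, so $A_{k+2}>A_{k+1}$. By induction the sequence increases from $k$ on, which contradicts $A_k\to0$. This proves the claim. It follows that the nonzero terms form a strictly decreasing initial segment of the sequence.

We now restore the index $i$. By \eqref{eq:root} and~\eqref{eq:prog},
\[
\sum_{i=1}^2\sum_{k\ge0}(-1)^k(A_{i,k}-B_{i,k})=0 .
\]
The series converges absolutely, so we may collect equal powers of $\lambda$. An exponent $n$ determines $i$ and the parity of $k$. At most one term $A_{i,k}$ and at most one term $B_{i,k'}$ equal $\lambda^n$, and if both exist they cancel. So every collected coefficient lies in $\{-1,0,1\}$. Since $\lambda^n>\sum_{l>n}\lambda^l$, there is no first nonzero coefficient, and all of them vanish.

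Hence, for each $i$, the nonzero terms $A_{i,k}$ and the terms $B_{i,k}$ form the same infinite set. Both sequences list this set in decreasing order, so $A_{i,k}=B_{i,k}$ for all $k$. Comparing exponents gives
\[
o_{i,k}=\bar o_{i,k}\qquad\text{and}\qquad j_{i,k}=n_{i,k}.
\]
Thus $n_{i,k}$ is the value of counter $i$ before the $k$-th transition, and \eqref{eq:tests} says that this transition is legal. The program branch therefore spells out a computation. If a counter reaches $n$, it has been incremented at each of the values $j=0,\dots,n-1$. The corresponding $U$-nodes have the distinct values $1-\Lambda^j$.

\smallskip\noindent\emph{Item 2.}
Given a computation, follow it on all three branches. Choose the delay subtrees so that $j_{i,k}=n_{i,k}$; this is possible because the computation is legal. Define $B_{i,k}$ as in~\eqref{eq:prog}, and put
\[
Y_{i,k}=\sum_{l\ge k}(-1)^{l-k}B_{i,l}.
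\]
These numbers are nonnegative, since $B_{i,l}$ decreases in $l$. Give the $k$-th node of counter branch $i$ the value $\Lambda^{n_{i,k}-2k}Y_{i,k}$, and the $k$-th program node the value $\Lambda^{-2k}(Y_{1,k}+Y_{2,k})$. The identity $B_{i,k}=Y_{i,k}+Y_{i,k+1}$ shows that all counter and program rules are satisfied. Equation~\eqref{eq:root} holds, so $Z$ and $X_0$ get the value $0$, and $W$ gets $1-\lambda p\ge0$. This is a derivation.

The subtree at the $k$-th node of a branch depends only on the parity of $k$, the current counter values and the remaining transitions. A machine with a bounded computation has one whose sequence of configurations and transitions is ultimately periodic. For that computation the derivation is regular.
\end{proof}

Next we turn a grammar into an MDP. The choice of a rule cannot simply be made an action, since the controller could then mix rules. Instead, chance explores all rules, and the controller marks the selected ones in the state $b$, where it cannot randomize.

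\begin{proposition}\label{prop:mdp}
Let $\gamma\in(0,1)$ be rational, let $m\ge4$, and put $\theta=\gamma^2(1-\gamma)/(4m)$. Given a subtractive grammar with at most $m$ rules per variable and all coefficients at most $\theta^2$, one can construct a $\gamma$-simple MDP such that:
\begin{enumerate}
\item Every stable strategy $\sigma$ determines a derivation. If $\sigma$ is computable, so is the rule at each node. If $\sigma$ is a $k$-memory strategy, each variable takes at most $2^{k+1}$ values in the derivation.
\item If the grammar has a derivation, there is a stable strategy. If it has a regular derivation, there is a finite-memory stable strategy.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Replacing the choice of rules by bits.}
Fix a rational $\eta\in(0,\frac12)$ smaller than every coefficient. The \emph{symbols} are the variables, the rules, and a new symbol $\top$. Each symbol has one equation:
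\begin{align}
\top:\quad& z=\eta-z_{X_0},\label{eq:top}\\
\text{a variable }X:\quad& z=1-\textstyle\sum_{\rho\text{ a rule for }X}z_\rho,\label{eq:var}\\
\text{a rule }\rho=(X\to c-\textstyle\sum_id_iY_i):\quad& z=w_\rho\beta-\textstyle\sum_id_i(1-z_{Y_i}),\qquad w_\rho=1-\eta c+\sum_id_i.\label{eq:rule}
\end{align}
Unfold the equations into a tree with root $\top$, in which a node has one child for each $z$ on the right-hand side of its equation. A \emph{solution} assigns a number $z\ge0$ to every node and a bit $\beta\in\{0,1\}$ to every rule node, so that all equations hold.

Consider a solution. By \eqref{eq:top} and \eqref{eq:var}, all its numbers lie in $[0,1]$. If a rule node has $\beta=0$, the right-hand side of~\eqref{eq:rule} is at most $0$, so $z=0$. If it has $\beta=1$, then
\[
z=1-\eta c+\sum_id_iz_{Y_i}>\tfrac12 .
\]
By~\eqref{eq:var}, a variable node therefore has at most one child with $\beta=1$. Call the node \emph{active} if it has one. An inactive variable node has $z=1$. An active one has
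\[
z=\eta c-\sum_id_iz_{Y_i}
\]
for its marked rule. In this case $d_iz_{Y_i}\le\eta<d_i$, so the children $Y_i$ of the marked rule are active too. The child of $\top$ is active, because its number is at most $\eta$. Following the marked rules from it, with values $z/\eta$, we obtain a derivation.

Conversely, embed a derivation in the tree. For a node of the derivation with value $y$, put $z=\eta y$ at its variable node, and $z=1-\eta y$ and $\beta=1$ at its rule node. Put $z=1$ at all other variable nodes and $z=\beta=0$ at all other rule nodes. Define $z$ at the root by~\eqref{eq:top}. Substitution shows that this is a solution.

\smallskip\noindent\emph{The MDP.}
Write the equation of a symbol $N$ as
\begin{equation}\label{eq:gen}
z=a_N+w_N\beta+\sum_{N'}f_{N,N'}z_{N'},
\end{equation}
where $N'$ ranges over the children of $N$, and $w_N=0$ unless $N$ is a rule. We have $|a_N|\le1$ and $0\le w_N\le2$. Define scales $\kappa_\top=\theta^3$, $\kappa_X=\theta^2$ for variables, and $\kappa_\rho=\theta$ for rules. Put
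\[
p_{N,N'}=|f_{N,N'}|\frac{\kappa_N}{\kappa_{N'}},\qquad
p_{N,b}=\frac{\kappa_Nw_N}{2\gamma},\qquad
p_N=p_{N,b}+\sum_{N'}p_{N,N'},
\]
\[
g_N=\gamma+\kappa_Na_N+\gamma p_{N,b}-\gamma\sum_{N'}\sgn(f_{N,N'})\,p_{N,N'} .
\]
Besides $b$ and the two sinks, the MDP has a state $(N,\epsilon)$ for each symbol $N$ and each sign $\epsilon\in\{1,-1\}$. The initial state is $(\top,1)$. The only action of $(N,\epsilon)$ leads
\begin{itemize}
\item to $(N',\epsilon\sgn f_{N,N'})$ with probability $p_{N,N'}$, for each child $N'$;
\item to $b$ with probability $p_{N,b}$;
\item to the sink with reward $\epsilon$ with probability $(1-p_N+g_N)/2$;
\item to the sink with reward $-\epsilon$ with probability $(1-p_N-g_N)/2$.
\end{itemize}
The actions outside the sinks get reward $1$.

We check that these are probabilities. Let $\iota=m\theta/\gamma=\gamma(1-\gamma)/4$. Each $p_{N,N'}$ is at most $\theta$; for a rule this uses $d_i\le\theta^2$. Also $p_{N,b}\le\theta/\gamma$. So $p_N\le3\theta+\theta/\gamma$ for a rule and $p_N\le m\theta$ otherwise, and in both cases $p_N\le\iota$. Consequently $|g_N-\gamma|\le\theta+p_N\le2\iota$, and
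\begin{equation}\label{eq:side}
0<\gamma-3\iota\le g_N-p_N\le g_N+p_N\le\gamma+3\iota<1 .
\end{equation}
Thus the MDP is well defined. Every step enters a sink with probability at least $1-\iota$, so the MDP is $\gamma$-simple.

\smallskip\noindent\emph{Stable strategies and solutions.}
The histories that end in a state $(N,\epsilon)$ correspond bijectively to the nodes of the tree. Each has positive probability under every strategy. Fix a strategy that never randomizes on these histories or their extensions to $b$. For such a history $h$, define $z(h)$ by
\[
x(h)=\epsilon\,(\gamma+\kappa_Nz(h)).
\]
If $N$ is a rule, let $hb$ be the extension of $h$ to $b$, and define $\beta(h)\in\{0,1\}$ by $x(hb)=\epsilon\gamma(2\beta(h)-1)$. The number $x(h)$ is the average of $x$ over the one-step extensions of $h$. Multiplied by $\epsilon$, this identity reads
\begin{equation}\label{eq:avg}
\gamma+\kappa_Nz=\sum_{N'}\sgn(f_{N,N'})\,p_{N,N'}(\gamma+\kappa_{N'}z_{N'})+\gamma p_{N,b}(2\beta-1)+g_N .
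\end{equation}
By the definitions of the probabilities and of $g_N$, equation~\eqref{eq:avg} is equivalent to~\eqref{eq:gen}.

For Item~1, let $\sigma$ be stable. It does not randomize, by Lemma~\ref{lem:simple}. Since $|x|\le1$ everywhere, \eqref{eq:side} gives $\epsilon x(h)\ge g_N-p_N>0$. So $|x(h)|\ge\gamma$ means $z(h)\ge0$. Hence $(z,\beta)$ is a solution, and it yields a derivation. Its rules are read off the bits, which are computable if $\sigma$ is. If $\sigma$ has $k$ memory elements, Lemma~\ref{lem:simple} shows that $x(h)$ takes at most $2^k$ values in each state. A variable has two states, so it takes at most $2^{k+1}$ values.

For Item~2, take the solution $(\tilde z,\tilde\beta)$ given by a derivation. Let $\sigma$ choose in $b$ so that $\beta=\tilde\beta$, and put $\tilde x(h)=\epsilon(\gamma+\kappa_N\tilde z(h))$. Both $x$ and $\tilde x$ are bounded and satisfy~\eqref{eq:avg} with the same bits. Hence $\sup|x-\tilde x|\le\iota\sup|x-\tilde x|$, and so $x=\tilde x$. Therefore $|x(h)|\ge\gamma$ in all states $(N,\epsilon)$. In $b$ we have $|x|=\gamma$, and in the sinks $|x|=1$. So $\sigma$ is stable.

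To play $\sigma$, it is enough to remember the previous state, together with the current subtree of the derivation or the fact that the history has left the derivation. For a regular derivation this takes finite memory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a rational $t$ with $0<t<\sqrt v$, and put
\[
R=\frac{v+t^2}{2t},\qquad\gamma=\frac{v-t^2}{v+t^2}.
\]
Then $R^2(1-\gamma^2)=v$. So a strategy is $v$-stable for the rewards $\pm R$ iff it is stable for the rewards $\pm1$. For $v=2/9$ and $t=1/3$ we get $R=1/2$ and $\gamma=1/3$, and adding $1/2$ to all rewards changes no variance.

Given a machine, let $m\ge4$ bound its number of transitions. Apply Proposition~\ref{prop:machine} with $\lambda=\theta^2$, and then Proposition~\ref{prop:mdp}. The resulting MDP has a stable strategy iff the machine has a computation. It has a finite-memory stable strategy iff the machine has a bounded computation, since $k$ memory elements bound the counters by $2^{k+1}$. A computable stable strategy yields a computable computation. The two hardness claims and Item~3 now follow from (M1)--(M3).

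The upper bounds use Section~\ref{sec:pos}, which is independent of this one. Membership in $\Pi^0_1$ is part of Theorem~\ref{thm:pos}. By Lemma~\ref{lem:simple}, a finite-memory stable strategy exists iff the test of Lemma~\ref{lem:test} succeeds for some $K$, which gives membership in $\Sigma^0_1$. A computable memory bound $k$ would let us stop at $K=2^k$ and decide the problem.
\end{proof}

With rewards $0$ and $1$, the variance after a history is $p(1-p)$, where $p$ is the conditional probability of reaching the sink with reward $1$. This is at most $2/9$ iff $p\notin(\frac13,\frac23)$, which gives the following.

\begin{corollary}\label{cor:pctl}
It is undecidable whether an MDP has a strategy that keeps the conditional probability of reaching a given sink $T$ outside $(\frac13,\frac23)$ at all times. Equivalently, the synthesis of history-dependent randomized strategies is undecidable for the fixed PCTL formula $\mathbf{G}^{=1}(\mathbf{F}^{\le1/3}T\vee\mathbf{F}^{\ge2/3}T)$.
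\end{corollary}

The best performance under a persistent bound cannot be estimated either.

\begin{corollary}\label{cor:approx}
Let $v$ and $R$ be as in Theorem~\ref{thm:main}, and let $0\le\varepsilon<R$. Consider absorbing MDPs with rewards $\pm R$ that have a $v$-stable strategy. No algorithm approximates the infimum of the expected mean payoff over $v$-stable strategies within additive error $\varepsilon$.
\end{corollary}
\begin{proof}
Fix a rational $\xi>0$ with $\xi\le(1-\gamma)/2$ and $R(1-\xi)>\varepsilon$. To an MDP $G$ of Theorem~\ref{thm:main}, add an initial state with two actions. The first goes to the sink with reward $R$, and playing it is $v$-stable. The second enters $G$ with probability $\xi$, and otherwise goes to the sink with reward $-R$.

If $G$ has no $v$-stable strategy, the second action must get probability $0$, and the infimum is $R$. Otherwise, play the second action and then a $v$-stable strategy of $G$. The mean is at most $-R(1-2\xi)\le-R\gamma$, so this strategy is $v$-stable. The two cases differ by at least $2R(1-\xi)>2\varepsilon$.
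\end{proof}

The error $R$ is achieved by always answering $0$, so Corollary~\ref{cor:approx} is tight.

\section{Local variance}

The local variance after a history is the conditional expectation of one fixed random variable. It can therefore be minimized after all histories at once.

\begin{theorem}\label{thm:local}
If an MDP has a $v$-stable strategy for local variance, then it has a pure memoryless one. Hence strategy existence for local variance, with the mean unconstrained, is in NP.
\end{theorem}

We recall three facts. First, almost every run eventually stays in some maximal end component (MEC) $C$; call this event $R_C$. Second, a \emph{frequency function} on $C$ is a distribution $f$ on its actions such that the inflow and the outflow of every state agree. The least expected mean payoff inside $C$ is the minimum of $\mpay[f]=\sum_af(a)r(a)$ over these functions~\cite{Put}. Third, put $\lv[f]=\sum_af(a)(r(a)-\mpay[f])^2$. By~\cite[Proposition~3]{BCFK}, for every strategy with $\Prb(R_C)>0$, the value $\E[\lv\mid R_C]$ is at least a convex combination of $\lv[f]$ and $\lv[f']$ for two frequency functions $f,f'$ on $C$.

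\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\sigma$ be $v$-stable. Restrict the MDP to the states and actions that occur with positive probability under $\sigma$, and work in this sub-MDP. For each of its MECs $C$, choose a frequency function $f_C$ that minimizes $\lv[f]$; it exists by compactness. Define $r'(a)=(r(a)-\mpay[f_C])^2$ for $a$ in $C$, and $r'(a)=0$ outside the MECs.

Let $\mathit{val}(s)$ be the least expected mean payoff for $r'$ from $s$. A single pure memoryless strategy $\tau$ attains it from all states, and $\mathit{val}(s)\le\sum_t\delta(a)(t)\,\mathit{val}(t)$ for every action $a$ of $s$~\cite{Put}. Moreover, $\mathit{val}\le\lv[f_C]$ on $C$.

Take a state $s$ and a $\sigma$-history $h$ that ends in $s$. After $h$, the value of the current state is a bounded submartingale. Hence
\[
\mathit{val}(s)\le\sum_C\Prb^\sigma_h(R_C)\,\lv[f_C]\le\E^\sigma_h[\lv]\le v .
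\]
Under $\tau$, almost every run stays in some MEC $C$ and has limiting action frequencies. A mean square deviation is smallest when taken about the mean, so the local variance of such a run is at most its mean payoff for $r'$. Thus the expected local variance of $\tau$ from every state $s$ is at most $\mathit{val}(s)\le v$. As $\tau$ is memoryless, it is $v$-stable.

For membership in NP, guess $\tau$. The expected local variance from each reachable state is computed in polynomial time from the stationary distributions and the absorption probabilities of the induced Markov chain.
\end{proof}

\section{Zero variance and approximation}\label{sec:pos}

Theorem~\ref{thm:main} concerns a positive bound that must be met exactly. We now show that it needs both assumptions.

\begin{theorem}\label{thm:pos}\
\begin{enumerate}
\item For all MDPs and all three variances, strategy existence with $v=0$ is decidable in polynomial time.
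\item For absorbing MDPs and global or hybrid variance, the approximation problem is decidable, and strategy existence is in $\Pi^0_1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Zero variance.}
By~\cite[Theorem~4]{BCFK}, the least expected mean payoff with zero variance in the initial state is computable in polynomial time, for each of the three variances. So it suffices to show that such strategies are $0$-stable.

Zero global variance means that $\mpay=x(s_0)$ almost surely, and zero local variance means that $\lv=0$ almost surely. Zero hybrid variance means that $\hv_{x(s_0)}=0$ almost surely. By the Cauchy--Schwarz inequality, this implies $\mpay=x(s_0)$ almost surely, and hence $x(h)=x(s_0)$ for all $\sigma$-histories $h$. All these events are independent of prefixes and remain almost sure after every $\sigma$-history. This proves Item~1.

\smallskip\noindent\textbf{Approximation.}
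We use two lemmas.

\begin{lemma}\label{lem:test}
Given an absorbing MDP, a number $K$ and rationals $u,v$, it is decidable whether $(u,v)$ is achieved by a strategy with deterministic updates and at most $K$ memory elements.
\end{lemma}
\begin{proof}
Enumerate the initial element, the update function and the supports of the next-move distributions. These determine the reachable pairs of a state and a memory element. Treat the next-move probabilities as unknowns. Since the MDP is absorbing, the first two moments of $\mpay$ from the reachable pairs are the unique solution of the one-step equations, with the given values in the sinks. So the question is an existential sentence over the reals, which is decidable~\cite{Tarski}.
\end{proof}

\begin{lemma}\label{lem:round}
Given an absorbing MDP and a rational $\varepsilon>0$, one can compute a number $K_\varepsilon$ with the following property. If $(u,v)$ is achievable, then $(u+\varepsilon,v+\varepsilon)$ is achieved with deterministic updates and at most $K_\varepsilon$ memory elements.
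\end{lemma}
\begin{proof}
Let $R$ bound the absolute values of the rewards, and let $p$ be the least positive transition probability. Under any strategy and from any state, a sink is reached within $|S|$ steps with probability at least $p^{|S|}$. So the expected time to reach a sink is at most $D=|S|p^{-|S|}$. Partition $[-R,R]\times[0,R^2]$ into finitely many cells of side at most $\xi=\varepsilon/(D(1+2R))$. Let $K_\varepsilon$ be $|S|$ times the number of cells.

Let $\sigma$ achieve $(u,v)$, and put $\mu(h)=(\E^\sigma_h[\mpay],\E^\sigma_h[\mpay^2])$. The \emph{type} of a $\sigma$-history $h$ consists of its last state and the cell of $\mu(h)$. Pick a representative of every type that occurs, with $s_0$ representing its own type. The new strategy $\tau$ keeps a representative $h$ in memory, initially $s_0$. It plays $\sigma(h)$, and after an action $a$ and a successor $t$ it stores the representative of the type of $hat$.

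Start $\tau$ from any representative $h_0$, and let $h_0,h_1,\dots$ be its successive memory contents. In each coordinate, the conditional expectation of $\mu(h_{n+1})$ differs from $\mu(h_n)$ by at most $\xi$ before a sink is reached, and by $0$ afterwards. Also, $\mu(h_n)$ is bounded and almost surely converges to $(\mpay,\mpay^2)$. Summing over $n$, the two moments under $\tau$ differ from those in $\mu(h_0)$ by at most $\xi D$. So the mean changes by at most $\xi D\le\varepsilon$, and the variance by at most $\xi D(1+2R)=\varepsilon$.
\end{proof}

To solve the approximation problem, apply Lemma~\ref{lem:test} to $K_\varepsilon$ and $(u,v)$. The answer is correct by Lemma~\ref{lem:round}.

For membership in $\Pi^0_1$, we claim that $(u,v)$ is achievable iff, for every $n\ge1$, the test of Lemma~\ref{lem:test} accepts $K_{1/n}$ and $(u+\frac1n,v+\frac1n)$. One direction is Lemma~\ref{lem:round}. For the other, let $\sigma_n$ be the strategies found. Pass to a subsequence that converges on each of the countably many finite paths, and let $\sigma$ be its limit. Every $\sigma$-history $h$ is a $\sigma_n$-history for all large $n$. The probability of avoiding the sinks for $t$ steps is at most $D/t$ under every strategy, so the moments after $h$ under $\sigma_n$ converge to those under $\sigma$. Hence $\sigma$ achieves $(u,v)$. This completes the proof of Theorem~\ref{thm:pos}.

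\section{Conclusion}

The algorithms and memory bounds of~\cite{BCFK} for global and hybrid variance depend on measuring the variance only once. If the bound must hold after every history, the problem is in polynomial time for $v=0$ and undecidable for every rational $v>0$, and the strategies may have to be noncomputable.

We leave three questions open. The first is whether strategy existence for local variance is decidable when the mean is also constrained. The second is whether the approximation problem is decidable in MDPs that are not absorbing. The third is its exact complexity in those that are.

\end{document}
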